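# $\mathscr L^1$-PRICES AND THE POLYNOMIAL-TIME SOLUTION, TO FIXED ACCURACY, OF BOUNDED MULTISTAGE STOCHASTIC LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

An approximation scheme is obtained for feasible multistage stochastic linear programs with bounded variables. The number of stages is part of the input, all coefficients may be random with arbitrary dependence, and their law is known only through a simulator that continues any given history. For each fixed $\varepsilon>0$, a randomized nonanticipative policy is evaluated in expected time polynomial in the numbers of variables and constraints and in $1/\delta$. Its expected cost exceeds the optimal value by at most $\delta$ times the range of the cost. With probability $1-\delta$, it violates no constraint by more than $\varepsilon$ times the range of that constraint. Under relatively complete recourse and strict feasibility with a fixed margin, one obtains a nearly optimal policy that is almost surely feasible, and a nearly optimal martingale price system. The method draws scenarios in proportion to their prices.

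## 1. Introduction

Random quantities $\xi_1,\dots,\xi_N$ are observed one after another, and decisions $x_1,\dots,x_n$ are taken along the way. Each decision belongs to a prescribed stage and may use only what has been observed by then. The decisions must satisfy $m$ linear inequalities with random coefficients, and an expected linear cost is to be minimized. The numbers $n$ and $m$ refer to a single scenario. The set of scenarios may be exponentially large or infinite, and we can only ask a simulator for random continuations of histories of our choice.

Rockafellar and Wets [1] showed that, for bounded decisions and under regularity conditions, nonanticipativity can be replaced by a summable price system with a martingale property. Once the prices are known, the scenarios can be treated separately. We ask whether such prices, and the corresponding decisions, can be *found* without an effort exponential in $N$.

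For linear programs and fixed accuracy, the answer is yes. Suppose that the program is feasible and that each variable lies in a known bounded interval. By the *range* of a constraint or of the cost we mean the oscillation of its linear form over the resulting box. Theorem 1 gives a policy with three properties.

- Its expected cost is at most the optimal value plus $\delta$ times a given bound on the range of the cost.
- With probability at least $1-\delta$, all $m$ constraints hold to within $\varepsilon$ times their respective ranges.
- The expected number of simulator calls per decision is at most
$$Q(\varepsilon,\delta)=n\Big(\frac{m}{\varepsilon\delta}\Big)^{C\varepsilon^{-2}\log(2/\varepsilon)},\tag{1.1}$$
where $C$ is an absolute constant. The remaining work is polynomial as well.

No independence, Markov property, sparsity or sign condition is needed, and a constraint may link any set of stages.

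Theorem 2 removes the violations under the two regularity conditions of [1], strict and nonanticipative feasibility. The exponent then depends also on the margin of strict feasibility. Theorem 3 admits smooth convex costs, including convex quadratic ones. A corollary gives a $(1-\varepsilon)$-approximation, up to an additive $\delta$, for online fractional allocation with correlated requests of bounded size and bounded reward ratio. These are complexity results: the exponent in (1.1) is large, and we do not claim that it is the best possible.

The difficulty comes from the pairing of $\mathscr L^\infty$ with $\mathscr L^1$. A multiplicative adjustment of prices reaches the stated accuracy in about $\varepsilon^{-2}\log m$ rounds, each of which requires conditional expectations of the current prices. But the prices are controlled only in $\mathscr L^1$, and may be concentrated on rare scenarios and constraints. Ordinary Monte Carlo estimation then uses polynomially many samples per round, and nesting the rounds costs $m^{O(\log m)}$ for fixed $\varepsilon$ and $\delta$.

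We sample instead from the measure that has the price as its density. A number of samples depending only on $\varepsilon$ then determines a good decision. The density is a product with one factor per round, and a proposed sample is tested against the oldest and cheapest factors first. Although many proposals may be needed, few of them reach the expensive factors.

Shapiro and Nemirovski [2] argued that multistage programs are in general intractable even at moderate accuracy. The sampling bounds of Swamy and Shmoys [3] and of Lan and Zhou [4] are exponential in $N$; see also the survey [5]. Stochastic dual dynamic programming has bounds polynomial in $N$, but they assume stagewise independence and are exponential in the state dimension [6].

The closest results are those of Zhang and Jaillet [7] and of Cetin, Chen and Goldberg [8]. Both evaluate a first-order iteration recursively, and only at the histories where it is needed, in the spirit of [9]. We do the same.

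- In [7], consecutive decisions are coupled through the objective. An error $O(\varepsilon N)$ costs $N\exp(C'/\varepsilon^2)$, where $C'$ depends on Lipschitz constants and domain sizes.
- In [8], an error $\varepsilon N$ is obtained for normalized packing problems with sparse columns, with applications to matching in graphs of bounded degree.

On their own classes of problems, these methods have a better dependence on $N$ than ours. The new point here is that arbitrary linear constraints are controlled simultaneously, with an exponent that in Theorem 1 depends on $\varepsilon$ alone.

Several ingredients are borrowed. The price adjustment is the multiplicative weights method [10], with sampled coefficients as in [11]. Rejection sampling from such weights is used in boosting by filtering [12]. Performing cheap acceptance tests first is known in simulation as delayed acceptance [13]. Kapralov, Mitrović, Norouzi-Fard and Tardos [14] use a closely related early termination of recursive tests to approximate matchings locally. Local approximation schemes for matching with cost polynomial in the degree go back to [15].

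## 2. Formulation

A. *The probability space and the simulator.* The scenario $\xi=(\xi_1,\dots,\xi_N)$ takes its values in a Borel subset $\Xi$ of a Euclidean space. A *history* is a vector $\xi^k=(\xi_1,\dots,\xi_k)$ with $\xi\in\Xi$ and $0\le k\le N$. We fix regular conditional laws $\sigma(\cdot\mid h)$, each concentrated on the scenarios that begin with the history $h$. Conditional expectations are taken with respect to these laws, so they are defined at every history.

Given $h$, the simulator returns an independent sample from $\sigma(\cdot\mid h)$. A simulator call, an evaluation of a coefficient, an arithmetic operation and the drawing of a uniform random number each count as one operation.

B. *The multistage program.* Variable $j$ has a stage $t(j)$ and constraint $i$ has a stage $s(i)$. The data are bounded Borel functions $c_j(\xi^{t(j)})$, $b_i(\xi^{s(i)})$ and $a_{ij}(\xi)$. Let $\mathcal N$ be the set of *recourse functions* $x=(x_1,\dots,x_n)$ such that $x_j$ is a Borel function of $\xi^{t(j)}$ with values in $[0,1]$. Write $\langle u,v\rangle=\mathbf E\sum_l u_lv_l$ and
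$$(Ax)_i=\mathbf E\Big\{\sum_j a_{ij}x_j\,\Big|\,\xi^{s(i)}\Big\}.$$
The program is

$$\text{P}\qquad\text{minimize }\langle c,x\rangle\text{ over }x\in\mathcal N\text{ subject to }Ax\le b\text{ a.s.}$$

Ordinary almost sure constraints have $s(i)=N$. Other values of $s(i)$ give constraints on conditional means, and make the pair of dual programs symmetric; compare [16].

We assume throughout that, for all $i$ and $\xi$,
$$\sum_j|a_{ij}(\xi)|\le1,\qquad |b_i|\le1.\tag{2.1}$$
For a feasible program with almost sure constraints, this is only a choice of units. The sum in (2.1) is the range of the constraint, and each nonzero row can be divided by it, scenario by scenario. Then $b_i$ can be truncated to $[-1,1]$, and set equal to $1$ on zero rows, without changing the feasible recourse functions.

An equation counts as two inequalities. Tolerances may therefore accumulate along a chain of state equations. If the states are eliminated beforehand, the tolerance on a state constraint is measured against the range that the decisions can produce.

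C. *Prices.* Let $\mathcal Y$ be the set of $y=(y_1,\dots,y_m)$ such that $y_i$ is a nonnegative summable function of $\xi^{s(i)}$. Put $\|y\|=\mathbf E\sum_i y_i$ and
$$(A^*y)_j=\mathbf E\Big\{\sum_i a_{ij}y_i\,\Big|\,\xi^{t(j)}\Big\},\qquad 
w_j(y)=\mathbf E\Big\{\sum_i|a_{ij}|y_i\,\Big|\,\xi^{t(j)}\Big\}.$$
Then $\langle y,Ax\rangle=\langle A^*y,x\rangle$, and (2.1) gives
$$|(A^*y)_j|\le w_j(y),\qquad \mathbf E\sum_jw_j(y)\le\|y\|.\tag{2.2}$$
The Lagrangian is $L(x,y)=\langle c,x\rangle+\langle y,Ax-b\rangle$. With $u^-=\max(-u,0)$, the dual objective is
$$d(y)=\min_{x\in\mathcal N}L(x,y)=-\langle b,y\rangle-\mathbf E\sum_j\big(c_j+(A^*y)_j\big)^-.\tag{2.3}$$
It is concave, and $d(y)\le\inf\mathrm P$ for every $y\in\mathcal Y$.

D. *Policies.* A *policy* is a randomized procedure that produces $X_j\in[0,1]$ at stage $t(j)$. It may use the observed history, its own earlier computations and the simulator. Its *violation* of constraint $i$ is
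$$V_i=\mathbf E\Big\{\sum_ja_{ij}X_j\,\Big|\,\xi^{s(i)},\ (X_j)_{t(j)\le s(i)}\Big\}-b_i .$$
When $s(i)=N$, this is the realized value of $\sum_ja_{ij}X_j-b_i$. Probabilities refer both to the scenario and to the randomness of the procedure.

E. *Strict and nonanticipative feasibility.* These conditions are used only in Theorem 2. Suppose that $s(i)=N$ for all $i$, and put
$$D(\xi)=\Big\{x\in[0,1]^n\ \Big|\ \sum_ja_{ij}(\xi)x_j\le b_i(\xi)\text{ for all }i\Big\}.$$
Let $D^k(\xi)$ be the projection of $D(\xi)$ on the variables with $t(j)\le k$. Following [1], we call $D$ *nonanticipative* if each $D^k(\xi)$ depends only on $\xi^k$. This is relatively complete recourse.

We call P *strictly feasible with margin* $\gamma\in(0,1]$ if some $\tilde x\in\mathcal N$ satisfies $(A\tilde x)_i\le b_i-\gamma$ a.s. for all $i$. With the scaling described in B, this holds whenever $D(\xi)$ almost surely contains the ball of radius $\gamma$ about $\tilde x(\xi)$ in the maximum norm. That is the condition of [1], with the norm specified. The function $\tilde x$ need not be known.

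## 3. Sampling from the price system

Fix $\varepsilon\in(0,1]$ and $\delta\in(0,\tfrac12]$, and set
$$\eta=\frac{\varepsilon}{10},\qquad B=\Big\lceil\frac{16}{\eta^2}\Big\rceil,\qquad R=\Big\lceil\frac1{\eta^2}\log\frac{6m}{\eta\delta^2}\Big\rceil,\tag{3.1}$$
$$\Lambda=\eta R\ge1,\qquad \varphi=\frac{\delta}{4n},\qquad U_r=\frac\delta2(1+2\eta)^r .$$
We take $\operatorname{sgn}0=1$.

Two procedures are defined by induction on $r\ge0$. Every call uses fresh randomness, and nothing is stored between calls.

**Decide$(r,j,h)$**, where $h$ is a history of length $t(j)$.

Form a number $\tilde c$ with
$$|\tilde c|\ge\varphi,\qquad\mathbf E|\tilde c-c_j(h)|\le2\varphi.\tag{3.2}$$
One may take $\tilde c=\operatorname{sgn}(c_j)\max(|c_j|,\varphi)$. The same formula, applied to any estimate of $c_j(h)$ with mean absolute error at most $\varphi$, also satisfies (3.2).

Keeping $\tilde c$ fixed, collect $B$ *votes*. A vote is obtained by repeating the following *trial* until it succeeds.

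1. With probability $|\tilde c|/(|\tilde c|+U_r)$, succeed at once with the vote $\operatorname{sgn}\tilde c$.
2. Otherwise draw $\xi$ from $\sigma(\cdot\mid h)$, and draw $i$ uniformly from $\{1,\dots,m\}$. Continue with probability $|a_{ij}(\xi)|$, and otherwise abandon the trial.
3. For $q=0,1,\dots,r-1$, *in this order*, compute $F_q=\text{Factor}(q,i,\xi^{s(i)})$. Continue with probability $F_q/(1+2\eta)$, and otherwise abandon the trial immediately.
4. Succeed with the vote $\operatorname{sgn}a_{ij}(\xi)$.

Return $1$ if the sum of the votes is negative, and $0$ otherwise.

**Factor$(r,i,h)$**, where $h$ is a history of length $s(i)$.

Draw $\xi$ from $\sigma(\cdot\mid h)$. Select the index $j$ with probability $|a_{ij}(\xi)|$, and put
$$S=\operatorname{sgn}a_{ij}(\xi)\cdot\text{Decide}(r,j,\xi^{t(j)}).$$
With the remaining probability, put $S=0$. Return $1+\eta\,(S-b_i(h)-\eta)$.

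By (2.1), the value of Factor lies in $[1-3\eta,1+2\eta]$. Since $\eta\le1/10$, every probability of continuing in item 3 lies in $[\tfrac12,1]$.

A *step* is one trial or one call of Factor, not counting the calls nested in it. A step needs at most one simulator call and $O(n)$ other operations. Let $T_r$ be the supremum over $j$ and $h$ of the expected number of steps in Decide$(r,j,h)$, nested calls included.

**Lemma 1.** *For every $r\ge0$,*
$$1+T_r\le4nB\,(2B+2)^r.\tag{3.3}$$
*In particular, the procedures terminate almost surely.*

*Proof.* We argue by induction on $r$, and condition on $\tilde c$. Let $\pi$ be the probability that a trial succeeds. Let $\pi_q$ be the probability that it makes the call of index $q$ in item 3. Item 1 alone gives
$$1/\pi\le1+U_r/\varphi\le1+2n\,2^r.$$

A trial that makes the call of index $q$ has $r-q$ tests left. It passes each with conditional probability at least $\frac12$, whatever values Factor returns. Hence
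$$\pi_q/\pi\le2^{r-q}.\tag{3.4}$$

Conditionally on everything that precedes it, a call of index $q$ takes at most $1+T_q$ steps in expectation. Thus one trial takes at most $1+\sum_{q<r}\pi_q(1+T_q)$ steps in expectation.

The $l$-th trial for a vote is performed with probability $(1-\pi)^{l-1}$, and it is independent of the earlier trials. The expected cost of a vote is therefore $1/\pi$ times that of a trial. Using (3.4), we get
$$T_r\le B\Big(1+2n\,2^r+\sum_{q<r}2^{r-q}(1+T_q)\Big).$$
So the numbers $u_r=2^{-r}(1+T_r)$ satisfy $u_r\le4nB+B\sum_{q<r}u_q$. It follows that $u_r\le4nB(B+1)^r$. ∎

The point of (3.4) is that its right side involves neither $m$, $n$ nor $\delta$. The number of trials may be large, but it enters the recursion only as an additive term.

Although the procedures are random, they describe a deterministic iteration. Let $x^r_j(h)$ be the probability that Decide$(r,j,h)$ returns $1$, and define
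$$e_i^r=(Ax^r)_i-b_i-\eta,\qquad y^r_i=\frac{\delta}{2m}\prod_{q<r}(1+\eta e_i^q).\tag{3.5}$$
By induction, these are bounded Borel functions of the appropriate histories. Thus $x^r\in\mathcal N$ and $y^r\in\mathcal Y$.

**Lemma 2.** *Factor$(r,i,h)$ has mean $1+\eta e^r_i(h)$. Given $\tilde c$, the votes in Decide$(r,j,h)$ are independent copies of a random sign $Z$ such that*
$$\mathbf EZ=\frac{\tilde c+(A^*y^r)_j(h)}{|\tilde c|+w},\qquad
\Pr\{Z\ne\operatorname{sgn}\tilde c\}\le\frac{w}{|\tilde c|+w},\tag{3.6}$$
*where $w=w_j(y^r)(h)$.*

*Proof.* In Factor we have $\mathbf ES=(Ax^r)_i(h)$, which gives the first assertion.

Given $(\xi,i)$, the tests in item 3 use independent randomness. They are therefore all passed with probability
$$\prod_{q<r}\frac{1+\eta e^q_i}{1+2\eta}=\frac{m\,y_i^r}{U_r}.$$
Consequently, a trial ends in item 4 with a given vote $\tau\in\{-1,1\}$ with probability
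$$\frac{1}{|\tilde c|+U_r}\,\mathbf E\Big\{\sum_{i:\ \operatorname{sgn}a_{ij}=\tau}|a_{ij}|\,y_i^r\,\Big|\,h\Big\}.$$
It ends in item 1 with probability $|\tilde c|/(|\tilde c|+U_r)$. Conditioning on success gives (3.6). ∎

We next show that $B$ votes suffice to minimize the Lagrangian, up to an error governed by the $\mathscr L^1$-norm of the prices.

**Lemma 3.** *For every $r\ge0$,*
$$L(x^r,y^r)\le d(y^r)+\eta\|y^r\|+\delta/2.\tag{3.7}$$

*Proof.* Fix $j$, $h$ and $\tilde c$. With $w$ as in Lemma 2, put
$$g=\tilde c+(A^*y^r)_j(h),\qquad H=|\tilde c|+w.$$
Let $\bar Z$ be the average of the votes, and let $\chi$ be the probability of returning $1$.

If the returned value does not minimize $z\mapsto gz$ on $[0,1]$, then $|\bar Z-g/H|\ge|g|/H$. Therefore
$$\rho:=g\chi-\min_{0\le z\le1}gz\ \le\ |g|\,\Pr\big\{|\bar Z-g/H|\ge|g|/H\big\}.$$

Suppose first that $|\tilde c|\le3w$. Then $H\le4w$, and Markov's inequality gives
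$$\rho\le H\,\mathbf E|\bar Z-g/H|\le H/\sqrt B\le\eta w.$$

Suppose next that $|\tilde c|>3w$. Then $|g|\ge|\tilde c|-w\ge H/2$. Also, (3.6) gives
$$\operatorname{Var}Z\le\mathbf E(Z-\operatorname{sgn}\tilde c)^2\le4w/H.$$
By Chebyshev's inequality,
$$\rho\le\frac{4wH}{B|g|}\le\frac{8w}{B}\le\eta w.$$

Now replace $\tilde c$ by $c_j(h)$ and average over $\tilde c$, using (3.2). For every $z\in[0,1]$ we obtain
$$\big(c_j+(A^*y^r)_j\big)(x_j^r-z)\le\eta\,w_j(y^r)+2\varphi$$
at each history. Maximize over $z$, sum over $j$ and take expectations. The result follows from (2.2) and (2.3). ∎

Let $\bar x$ and $\bar y$ be the averages of $x^r$ and $y^r$ over $0\le r<R$.

**Lemma 4.** *These averages satisfy*
$$\langle c,\bar x\rangle+\frac{\delta}{2m\Lambda}\,\mathbf E\sum_i\exp\Big(\Lambda\big[(A\bar x)_i-b_i-6\eta\big]\Big)\le d(\bar y)+\delta.\tag{3.8}$$

*Proof.* By (3.5) and (3.7),
$$\|y^{r+1}\|-\|y^r\|=\eta\big(\langle y^r,Ax^r-b\rangle-\eta\|y^r\|\big)\le\eta\big(d(y^r)-\langle c,x^r\rangle+\delta/2\big).$$
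Sum over $r<R$ and divide by $\Lambda$. Since $d$ is concave, $\|y^0\|=\delta/2$ and $\Lambda\ge1$, we obtain
$$\langle c,\bar x\rangle+\|y^R\|/\Lambda\le d(\bar y)+\delta.$$

We have $|e_i^r|\le2.1$, so $(e_i^r)^2\le5$ and $|\eta e_i^r|\le\frac12$. The inequality $\log(1+u)\ge u-u^2$, valid for $|u|\le\frac12$, now yields
$$\log\frac{y_i^R}{y_i^0}\ge\eta\sum_{r<R}e_i^r-5\eta^2R=\Lambda\big[(A\bar x)_i-b_i-6\eta\big].$$
Substitution gives (3.8). ∎

This inequality yields both the primal and the dual approximation.

**Theorem 1.** *Assume (2.1), and let $\varepsilon\in(0,1]$ and $\delta\in(0,\frac12]$. Let $Q=Q(\varepsilon,\delta)$ be given by (1.1), with a sufficiently large absolute constant $C$.*

(a) *Suppose that* P *is feasible and $\mathbf E\sum_j|c_j|\le1$. Then there is a policy $X$, using at most $Q$ steps in expectation for each decision at each history, such that*
$$\mathbf E\sum_jc_jX_j\le d(\bar y)+\delta\le\inf\mathrm P+\delta,\qquad\Pr\Big\{\max_iV_i>\varepsilon\Big\}\le\delta.\tag{3.9}$$

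(b) *Even without the hypotheses of* (a), *every $y\in\mathcal Y$ with all $y_i\le1/\delta$ satisfies*
$$d(\bar y)\ge d(y)-\varepsilon\|y\|-\delta.\tag{3.10}$$
*At each history of length $s(i)$, a nonnegative unbiased estimate $Y_i$ of $\bar y_i$, with mean absolute error at most $\delta/(2m)$, can be produced in at most $Q$ steps in expectation.*

*Proof.* (a) At stage $t(j)$, call Decide$(r,j,\xi^{t(j)})$ once for each $r<R$, and let $X_j$ be the average of the results. Given $\xi$, all these calls are independent, and $X_j$ has mean $\bar x_j$. The expected cost is thus $\langle c,\bar x\rangle$, and the first part of (3.9) follows from (3.8).

The costs of any two elements of $\mathcal N$ differ by at most $1$. Since P is feasible, this gives $d(\bar y)\le\inf\mathrm P\le\langle c,\bar x\rangle+1$. Hence the expectation of the sum of exponentials in (3.8) is at most $3m\Lambda/\delta$. Markov's inequality, the bound $\eta\Lambda\le e^{\eta\Lambda}$ and (3.1) give
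$$\Pr\Big\{\max_i\big[(A\bar x)_i-b_i\big]>8\eta\Big\}\le\frac{3m\Lambda}{\delta}e^{-2\eta\Lambda}\le\frac{3m}{\eta\delta}e^{-\eta^2R}\le\frac\delta2.\tag{3.11}$$

The conditional law of $X_j$ given $\xi$ depends only on $\xi^{t(j)}$. Therefore
$$V_i=(A\bar x)_i-b_i+\sum_{j:\ t(j)\le s(i)}\mathbf E\{a_{ij}\mid\xi^{s(i)}\}\,(X_j-\bar x_j).$$
Given $\xi^{s(i)}$, the last sum splits into independent centered terms, one for each call. By (2.1), the squares of the lengths of their ranges add up to at most $1/R$.

Hoeffding's inequality [17] states that such a sum exceeds $u>0$ with probability at most $\exp(-2u^2/\sum_l\ell_l^2)$, where the $\ell_l$ are those lengths. Our sum therefore exceeds $2\eta$ with probability at most $e^{-8\eta^2R}\le\delta/(2m)$. A union bound over $i$, together with (3.11), completes the proof of (3.9).

(b) Put $\alpha=\delta/(2m)$. For real $u$ and $0\le z\le1/\delta$, maximization over $u$ shows that
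$$zu-\frac\alpha\Lambda e^{\Lambda u}\le\frac z\Lambda\Big(\log\frac z\alpha-1\Big)\le\frac z\Lambda\log\frac{2m}{\delta^2}\le\eta z,$$
where $0\log0=0$. Apply this with $z=y_i$ and $u=(A\bar x)_i-b_i-6\eta$. Then (3.8) gives
$$d(\bar y)+\delta\ge L(\bar x,y)-7\eta\|y\|\ge d(y)-\varepsilon\|y\|.$$

To estimate $\bar y_i(h)$, compute $F_q=\text{Factor}(q,i,h)$ for all $q<R$, and form
$$\frac{\alpha}{R}\sum_{r<R}\ \prod_{q<r}F_q.$$
By Lemma 2 and independence, this estimate is unbiased. It lies between $0$ and $\alpha(1+2\eta)^R$. Since $(1+2\eta)^2\le2$, the average $Y_i$ of $2^R$ independent copies has variance at most $\alpha^2$.

Finally, Lemma 1 bounds the expected cost of either $X_j$ or $Y_i$ by $4nBR\,(4B+4)^R$ steps. We have $B=O(\varepsilon^{-2})$ and $R=O\big(\varepsilon^{-2}\log(m/(\varepsilon\delta))\big)$, so this is at most $Q$. ∎

If $|a_{ij}|\le\varepsilon^2/(13\log(2m/\delta))$ for all $i,j$, the decisions in (a) can be taken in $\{0,1\}$. Let $X_j$ be the result of a single call of Decide, with $r$ chosen uniformly and independently for each $j$. The sum of squares in Hoeffding's inequality is then at most the stated bound on $|a_{ij}|$, which again gives probability at most $\delta/(2m)$.

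## 4. Feasible policies, martingale prices and convex costs

Under the regularity conditions of [1], the tolerance in the constraints can be exchanged for a tolerance in the cost. We also obtain a price system for nonanticipativity, which certifies the quality of the policy by separate minimization in each scenario.

**Theorem 2.** *Assume (2.1), with $s(i)=N$ for all $i$ and $\sum_j|c_j|\le1$ everywhere. Suppose that $D$ is nonanticipative and that* P *is strictly feasible with margin $\gamma$. Put $v=\inf\mathrm P$ and $\Delta=\langle c,\tilde x\rangle-v\in[0,1]$. For $\varepsilon,\delta\in(0,\frac12]$, there are a policy $X'$ and a bounded function $p:\Xi\to\mathbf R^n$ such that*
$$X'\in D(\xi)\ \text{ a.s.},\qquad\mathbf E\sum_jc_jX_j'\le v+\varepsilon\Delta+2\delta,\tag{4.1}$$
$$\mathbf E\{p_j\mid\xi^{t(j)}\}=0\ \text{ for all }j,\tag{4.2}$$
$$v\ \ge\ \mathbf E\min_{x\in D(\xi)}\sum_j(c_j-p_j)x_j\ \ge\ v-2\varepsilon\Delta-4\delta.\tag{4.3}$$
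*For fixed $\varepsilon$ and $\gamma$, the policy can be executed, and an unbiased estimate of $p(\xi)$ produced, in expected time polynomial in $m$, $n$ and $1/\delta$.*

*Proof.* Put $\theta=\varepsilon\gamma$, and let $\mathrm P_\theta$ be the program with right sides $b_i-\theta$. By strict feasibility, these are almost surely at least $-1$. We truncate them on the remaining null set, so that (2.1) holds.

If $x$ is feasible for P, then $(1-\varepsilon)x+\varepsilon\tilde x$ is feasible for $\mathrm P_\theta$. Hence $\inf\mathrm P_\theta\le v+\varepsilon\Delta$. Apply Theorem 1(a) to $\mathrm P_\theta$ with accuracy $\theta$. The resulting policy $X$ has expected cost at most $v+\varepsilon\Delta+\delta$, and it lies in $D(\xi)$ with probability at least $1-\delta$.

We treat the $X_j$ as proposals. At each stage $k$ that has decisions, draw a continuation $\xi'$ of the observed history. By nonanticipativity, $D^k(\xi')=D^k(\xi)$. Adopt the current proposals if, together with the decisions already taken, they give a point of this set. Otherwise extend the earlier decisions to any point of the set.

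Such an extension exists by induction, because the earlier sets are projections of $D^k(\xi)$ and $D(\xi)$ is almost surely nonempty. The test and the extension are linear programs of the size of one scenario. (We count these among the polynomial-time operations, as they are for rational data of polynomial length.)

The resulting policy $X'$ is almost surely feasible, and it equals $X$ whenever $X\in D(\xi)$. The two expected costs therefore differ by at most $\delta$. This proves (4.1).

The conditional mean of $X'$ given $\xi$ is a feasible element of $\mathcal N$. So the expected cost of $X'$ is at least $v$, and that of $X$ is at least $v-\delta$.

Let $\bar y$ be the price constructed for $\mathrm P_\theta$, whose dual objective is $d_\theta(y)=d(y)+\theta\|y\|$. By (3.9), and by evaluating the Lagrangian of $\mathrm P_\theta$ at $\tilde x$,
$$v-2\delta\le d_\theta(\bar y)\le v+\Delta-(\gamma-\theta)\|\bar y\|.$$
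It follows that $\theta\|\bar y\|\le\frac{\varepsilon}{1-\varepsilon}(\Delta+2\delta)\le2\varepsilon\Delta+2\delta$. Therefore
$$d(\bar y)\ge v-2\varepsilon\Delta-4\delta.$$

Now define
$$p_j=\sum_ia_{ij}\bar y_i-(A^*\bar y)_j.$$
This satisfies (4.2). Hence $\langle p,x\rangle=0$ for all $x\in\mathcal N$, which gives the first inequality in (4.3). For $x\in D(\xi)$ we have
$$\sum_j(c_j-p_j)x_j\ge\sum_j\big(c_j+(A^*\bar y)_j\big)x_j-\sum_ib_i\bar y_i.$$
By (2.3), the expected minimum of the right side over $[0,1]^n$ is $d(\bar y)$. This gives the second inequality.

To estimate $p_j(\xi)$, compute $\sum_ia_{ij}Y_i$ at $\xi$, using Theorem 1(b). Then subtract the same expression computed at an independent continuation of $\xi^{t(j)}$. ∎

Condition (3.2) permits costs that are only estimated. We can therefore use the scheme inside the method of Frank and Wolfe [18].

**Theorem 3.** *Assume (2.1), and suppose that* P *is feasible. Replace its cost by $I(x)=\mathbf Ef(\xi,x(\xi))$, where $f$ is bounded and Borel, and is convex and differentiable in $x$. Suppose that $\nabla f$ can be evaluated in polynomial time and that, on $[0,1]^n$,*
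$$\|\nabla f(\xi,x)\|_1\le1,\qquad\|\nabla f(\xi,x)-\nabla f(\xi,x')\|_1\le M\|x-x'\|_\infty.\tag{4.4}$$
*Fix $\varepsilon\in(0,1]$ and $M\ge1$. For every $\delta\in(0,\frac12]$, there is a policy whose expected cost is at most the optimal value plus $\varepsilon$, and which satisfies $\Pr\{\max_iV_i>\varepsilon\}\le\delta$. Its expected running time is polynomial in $m$, $n$ and $1/\delta$.*

*Proof.* Put $K=\lceil4M/\varepsilon\rceil$ and $\delta'=\min(\delta/K,\varepsilon/4)$, and start from $z^0=0$. Given $z^k\in\mathcal N$, define
$$c_j^k=\mathbf E\{\partial_jf(\xi,z^k(\xi))\mid\xi^{t(j)}\}.$$
By (4.4), $\mathbf E\sum_j|c^k_j|\le1$. Let $\bar x^k$ be the function constructed in Section 3 for this cost, with parameters $\varepsilon$ and $\delta'$. Put
$$z^{k+1}=(1-\alpha_k)z^k+\alpha_k\bar x^k,\qquad\alpha_k=\frac2{k+2}.$$

Fix a feasible $x$. By (3.8), $\langle c^k,\bar x^k-x\rangle\le\delta'$. Convexity and (4.4) then show that $G_k=I(z^k)-I(x)-\delta'$ satisfies
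$$G_{k+1}\le(1-\alpha_k)G_k+M\alpha_k^2/2.$$
By induction, $G_k\le2M/(k+2)$ for $k\ge1$. Hence $I(z^K)\le I(x)+3\varepsilon/4$.

Since $\alpha_0=1$, the function $z^K$ is a convex combination of $\bar x^0,\dots,\bar x^{K-1}$. By (3.11), it satisfies all constraints to within $8\eta$, outside an event of probability at most $\delta/2$.

It remains to evaluate $z^K$. Suppose that each coordinate of $z^k$ has an unbiased $\{0,1\}$-valued estimate, computable at each history in polynomial expected time. This is trivially so for $k=0$. Averaging polynomially many copies estimates $z^k(\xi)$ in the maximum norm, with any prescribed inverse-polynomial mean error.

By (4.4), averaging $\partial_jf$ at these estimates, over polynomially many continuations of $h$, estimates $c_j^k(h)$ with mean error at most $\delta'/(4n)$. This is what (3.2) requires. Each call of Decide needs one such estimate, and Lemma 1 bounds the expected number of calls. Choosing a term of the convex combination at random therefore gives an estimate of the same kind for $z^{k+1}$. The running time is multiplied by a polynomial at each of the $K$ iterations, and $K$ is fixed.

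Finally, let $X_j$ be the average of at least $R$ independent estimates of $z^K_j$. Use enough of them to have $\mathbf E\|X-z^K\|_\infty\le\varepsilon/4$. The cost bound follows from (4.4), and the violation bound follows from Hoeffding's inequality as in Theorem 1. ∎

Condition (4.4) is automatic for convex quadratic costs, after scaling. Suppose that the range of such a cost on the cube is at most $\rho$, and let $G$ be its Hessian. Compare its values at the center and at the center $\pm u/2$, where $\|u\|_\infty\le1$. This gives $u^TGu\le8\rho$, and bounds the $\ell^1$-norm of the gradient at the center by $\rho$. The Cauchy–Schwarz inequality for $G$ then gives $\|Gu\|_1\le8\rho$. So (4.4) holds with $M=2$ after division by $5\rho$.

We close with a use of Theorem 1(b) in which the prices themselves are the decisions. There are $n$ resources, with capacities $\kappa_j\ge0$. Request $i$, for $1\le i\le m$, is revealed at stage $s(i)$. It names a set $S_i$ of at most $\ell$ resources and a reward $\omega_i\in\{0\}\cup[1,W]$, both functions of $\xi^{s(i)}$. A fraction $y_i\in[0,1]$ must be granted at once. This earns $\omega_iy_i$ and consumes $y_i$ units of each resource in $S_i$.

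Let OPT be the supremum of the expected reward over nonanticipative allocations that respect the capacities.

**Corollary.** *Fix $\ell$, $W\ge1$ and $\varepsilon\in(0,1]$. For every $\delta\in(0,\frac12]$, there is a policy that always respects the capacities and has expected reward at least $(1-\varepsilon)\mathrm{OPT}-\delta$. Its expected running time is polynomial in $m$, $n$ and $1/\delta$. In particular, this applies to unweighted fractional online matching, with arbitrarily correlated arrivals and no bound on the degrees.*

*Proof.* Enforce $y_i\le1$ by giving each request a private resource of capacity $1$. Then $|S_i|\le k:=\ell+1$. Take
$$t(j)=N,\qquad c_j=\frac{\kappa_j}{k},\qquad a_{ij}=-\frac{\mathbf 1\{j\in S_i\}}{k},\qquad b_i=-\frac{\omega_i}{kW}.$$
These data satisfy (2.1). By (2.3), $kW\,d(y)=\mathbf E\,\psi(y)$, where
$$\psi(y)=\sum_i\omega_iy_i-W\sum_j\Big(\sum_{i:\ j\in S_i}y_i-\kappa_j\Big)^+.$$

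A feasible allocation $y$ may be assumed to have $y_i=0$ wherever $\omega_i=0$. Then $\|y\|\le\mathbf E\psi(y)$. Apply Theorem 1(b) with parameters $\varepsilon/(kW)$ and $\delta/(2kW)$. It gives
$$\mathbf E\psi(\bar y)\ge(1-\varepsilon)\mathrm{OPT}-\delta/2.$$
The function $\psi$ is $kW$-Lipschitz in the $\ell^1$-norm. Hence the estimates $Y_i$ satisfy $\mathbf E\psi(Y)\ge(1-\varepsilon)\mathrm{OPT}-\delta$.

Process the requests in order of arrival. Grant request $i$ the largest amount not exceeding $Y_i$ that the remaining capacities permit. Every request that is cut uses a resource that ends up exhausted. For an exhausted resource $j$, the cuts to the requests using it add up to $\sum_{i:\,j\in S_i}Y_i-\kappa_j$. Each unit cut loses at most $W$, so the reward obtained is at least $\psi(Y)$. ∎
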